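# Sharp Sample Sizes for Finding the Homology of Submanifolds with a Union of Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niyogi, Smale and Weinberger bounded the number of random points on a submanifold that are needed before the union of the $\epsilon$-balls around them has the right homology. We prove the sharp form of their theorem, for all radii below the reach and in every codimension. For each manifold we find the exact exponential rate of the probability of error, together with a finite sample bound. For the class of manifolds with given reach and volume we find the optimal leading coefficient of the sample size. It is given by a geometric extremal problem, which we solve exactly in high dimension: the extremal manifold is a torus of revolution.

## 1 Introduction

A basic way to estimate the topology of a space from scattered data is to thicken the data points into balls. Let $\mathcal M\subset\mathbb R^N$ be a compact $d$-dimensional submanifold with condition number $1/\tau$, that is, with reach $\tau$. Let $U$ be the union of the $\epsilon$-balls around $n$ uniform random points of $\mathcal M$. The main theorem of Niyogi, Smale and Weinberger [1] says that, for $\epsilon<\tau/2$, the homology of $U$ is that of $\mathcal M$ with probability $>1-\delta$ once

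$$n>\beta_1\Big(\log\beta_2+\log\frac1\delta\Big),\qquad \beta_1=\frac{vol(\mathcal M)}{\cos^d(\arcsin\frac{\epsilon}{8\tau})\,vol(B^d_{\epsilon/4})}.$$

Here $\beta_2$ bounds a covering number. (This is the constant of the journal version; see Remark 3.)

The proof first shows that the sample is dense. The required density has since been relaxed [2, 3], and Attali et al. [2] found the optimal value $(2-\sqrt2)\tau$. Balakrishnan et al. [4, 5] showed that the order of the sample size is right, up to constants depending on the dimension. Thresholds are also known for intrinsic balls whose radius tends to zero [6, 7, 8], where the embedding plays no role. These results do not determine the best $\beta_1$.

In this paper we determine it. First, we replace density by a weaker condition, which concerns only certain balls centered near $\mathcal M$. Second, we show that this condition gives the exact error exponent of every manifold. Third, we identify the worst manifold in high dimension.

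The coefficient of [1] improves by a factor of at least $3.4^d$ throughout its range. Compared with the optimal density condition of [2], the gain is exponential in $d$ for particular manifolds. In the worst case that gain tends to $\sqrt{2+\sqrt2}$, and no more is possible. All our optimality statements concern the estimator $U$. In low dimension we have the optimal worst case constant as an infimum with explicit bounds, but not in closed form.

## 2 Preliminaries

Throughout, $\mathcal M\subset\mathbb R^N$ is a smooth compact $d$-manifold without boundary, possibly disconnected, with reach at least $1$. For general $\tau$, divide lengths by $\tau$ and volumes by $\tau^d$. The sample $\bar x=\{x_1,\dots,x_n\}$ is i.i.d. from the uniform probability measure $\mu$. Balls are open, and $U=\bigcup_{x\in\bar x}B_\epsilon(x)$. We fix $0<\epsilon<1$ and put

$$a=\sqrt{1-\epsilon^2},\qquad h=1-a,\qquad \theta_0=\arcsin\epsilon .$$

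We write $\sigma_j$ for the volume of the unit $j$-sphere, $T_x$ for the tangent space, and $v^T,v^\perp$ for tangential and normal parts. We use four known facts.

**(F1)** [9, Theorems 4.8, 4.18] The nearest point map $\pi$ is defined and continuous at distance less than $1$ from $\mathcal M$. For $x,y\in\mathcal M$, the part of $y-x$ normal at $x$ has length at most $|y-x|^2/2$. Equivalently, $|y-x-\nu|\ge1$ for every unit normal $\nu$ at $x$.

**(F2)** [1, Proposition 6.1] The second fundamental form has norm at most $1$. Hence unit speed geodesics satisfy $|\gamma''|\le1$ and sectional curvatures are at least $-2$. By Rauch's theorem, $\exp_x$ is Lipschitz on the ball of radius $5$ with an absolute constant.

**(F3)** [10] If $|x-y|<2$, the geodesic distance satisfies $d_{\mathcal M}(x,y)\le2\arcsin(|x-y|/2)$. The angle between $T_x$ and $T_y$ is at most $d_{\mathcal M}(x,y)$.

**(F4)** (Compare [11].) If a random point $x\in\mathcal M$ has mean $z$ and variance $V<1$, then $t=\mathrm{dist}(z,\mathcal M)\le1-\sqrt{1-V}$. Indeed $t\le\sqrt V<1$, and writing $z=\pi(z)+t\nu$ gives $1\le\mathbb E|x-\pi(z)-\nu|^2=V+(1-t)^2$.

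## 3 An Outline of the Main Results

Call $c\in\mathbb R^N$ *balanced* if it lies in the convex hull of $\mathcal M\cap\partial B_\epsilon(c)$. Such centers of enclosing balls appear in [11], and as centers of critical faces in [6, 8]. The balanced points form a compact set $\Gamma$, which lies within distance $h$ of $\mathcal M$ by (F4). Put

$$\alpha=\inf_{c\in\Gamma}\mu(B_\epsilon(c)).$$

**Proposition 3.1** *If $\bar x$ meets $B_\epsilon(c)$ for every $c\in\Gamma$, then $\pi:U\to\mathcal M$ is a homotopy equivalence.*

**Proposition 3.2** *Let $0<\lambda<1$ and $L=2d/(\lambda(1-\epsilon)^2)$. The hypothesis of Proposition 3.1 fails with probability at most $\beta_2(1-(1-\lambda)\alpha)^n$, where, for an absolute constant $C$,*

$$\log\beta_2=\log\frac{vol(\mathcal M)}{vol(B^d_\epsilon)}+C\,dL^2\log L .$$

These are proved in Sections 4 and 5. With the lower bound of Section 5.2 they give our first theorem.

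**Theorem 3.1** *Let $0<\epsilon<1$, $0<\lambda<1$ and $\beta_1=1/((1-\lambda)\alpha)$. For all*

$$n>\beta_1\Big(\log\beta_2+\log\frac1\delta\Big),$$

*$U$ is homotopy equivalent to $\mathcal M$ with probability $>1-\delta$. Moreover, for every $\mathcal M$,*

$$\lim_{n\to\infty}\frac1n\log\mathbb P\big(H_*(U)\not\cong H_*(\mathcal M)\big)=\log(1-\alpha).$$

We next ask how small $\alpha$ can be. Let $v_d(\epsilon)$ be the infimum of $vol(\mathcal M\cap B_\epsilon(c))$ over all $N$, all $\mathcal M$ and all balanced $c$. Define $\psi$ and $\kappa>1$ by

$$\cos\psi=\frac{1+h^2}{1+h},\qquad \kappa^2=\frac{(1+h)(2-\cos\psi)}{a\cos\psi},$$

and put

$$S_d(\epsilon)=\sigma_{d-1}\int_0^\psi\sin^{d-1}s\,ds,$$

$$W_d(\epsilon)=2\sigma_{d-2}\int_0^\psi(2-\cos s)\sin^{d-2}s\,\arccos\frac{a^2+2-2\cos s}{a(2-\cos s)}\,ds .$$

The first is the volume of a spherical cap. The second comes from the torus $S^1\times S^{d-1}\subset\mathbb R^{d+1}$ of points at distance $1$ from a circle of radius $2$. It is the volume cut out by a ball having as a diameter a chord of length $2\epsilon$ of the inner equator.

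**Proposition 3.3** *For all $d$ we have $v_d\ge S_d$. For $d\ge2$ we have $v_d\le W_d\le1.12\,\kappa S_d$, and $W_d\le1.3\,S_d$ if $\epsilon\le\frac12$. Also $W_d/S_d\to\kappa$ as $d\to\infty$.*

**Proposition 3.4** *For each compact set of radii in $(0,1)$ there is a $d_0$ such that $v_d(\epsilon)=W_d(\epsilon)$ for these radii and all $d\ge d_0$.*

These are proved in Sections 6 and 7. Let $n^*(V,\delta)$ be the least integer with the following property: for all $n\ge n^*$ and all $d$-manifolds $\mathcal M$ of volume at most $V$, in any $\mathbb R^N$, the homology of $U$ is that of $\mathcal M$ with probability at least $1-\delta$.

**Theorem 3.2** *Fix $d$ and $0<\epsilon<1$. As $V\to\infty$, uniformly in $0<\delta\le\frac1{16}$,*

$$n^*(V,\delta)=(1+o(1))\,\frac{V}{v_d(\epsilon)}\,\log\frac V\delta .$$

*In particular, for $d\ge d_0$ the optimal coefficient is exactly $V/W_d(\epsilon)$.*

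## 4 The Deformation Argument

We prove Proposition 3.1 with a flow, as in the critical point theory of distance functions [12]. A single vector field will serve for all sets between $\bar x$ and $\mathcal M$. Write $Y^r$ for the open $r$-neighborhood of $Y$.

PROOF: Each component of $\mathcal M$ contains two points at distance $2\epsilon$ (use two opposite rays from Lemma 6.1). Their midpoint is balanced, and by (F3) its ball meets no other component. So $\bar x$ meets every component.

The compact set $Z=\{z:\mathrm{dist}(z,\mathcal M)\le\epsilon\le\mathrm{dist}(z,\bar x)\}$ is disjoint from $\Gamma$. By separation, each $z\in Z$ has a vector $F_z$ with $F_z\cdot(x-z)>1$ for all $x\in\mathcal M\cap\partial B_\epsilon(z)$. By compactness, this persists when $z$ moves slightly and $|x-z|$ is only close to $\epsilon$. A partition of unity gives a smooth compactly supported field $F$ and an $\eta\in(0,\epsilon)$ such that

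$$F(z)\cdot(x-z)\ge1\quad\text{whenever } x\in\mathcal M,\ \ \big||x-z|-\epsilon\big|\le\eta,\ \ \mathrm{dist}(z,\bar x)\ge\epsilon-\eta .$$

Let $\Phi_t$ be its flow, and let $Y$ be compact with $\bar x\subset Y\subset\mathcal M$. If $|\mathrm{dist}(z,Y)-\epsilon|\le\eta$, the inequality applies to a nearest point $x\in Y$. So in this range $\mathrm{dist}(\cdot,Y)$ decreases along the flow at rate at least $1/2$. Hence $Y^\epsilon$ is forward invariant, and $\Phi_{2\eta}(Y^{\epsilon+\eta})\subset Y^\epsilon$.

Put $Y_0=\bar x$ and $Y_{j+1}=\{x\in\mathcal M:\mathrm{dist}(x,Y_j)\le\eta\}$. Then $Y_{j+1}^\epsilon\subset Y_j^{\epsilon+\eta}$. Since $\bar x$ meets every component, $Y_J=\mathcal M$ for some $J$. Thus $\Phi_{2J\eta}$ maps $\mathcal M^\epsilon$ into $U$. Both sets are forward invariant, so this map is a homotopy inverse of the inclusion $U\subset\mathcal M^\epsilon$. Finally, $\pi:\mathcal M^\epsilon\to\mathcal M$ is a homotopy equivalence. □

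## 5 Probability Bounds

### 5.1 The Upper Bound

We first show that shrinking a balanced ball costs little mass.

**Lemma 5.1** *Let $c\in\Gamma$. Then $(x-c)^T\neq0$ on $\mathcal M\cap\partial B_\epsilon(c)$, and $\mu(B_{\epsilon-\epsilon/L}(c))\ge(1-\lambda)\mu(B_\epsilon(c))$.*

PROOF: Let $p=\pi(c)$ and $t=|c-p|\le h$. For $x\in\mathcal M$ with $|x-c|=r\in(t,\epsilon]$, (F1) at $x$ gives

$$t^2\ge r^2-2|p-x||(x-c)^T|+(1-r)|p-x|^2\ge r^2-\frac{|(x-c)^T|^2}{1-r}.$$

So $|(x-c)^T|^2\ge(1-\epsilon)(r^2-t^2)>0$.

Let $V(r)=vol(\mathcal M\cap B_r(c))$. By (F2), the Laplacian of $|x-c|^2/2$ on this set is at most $2d$. The coarea formula and the divergence theorem give

$$V'(r)=\int_{\mathcal M\cap\partial B_r}\frac r{|(x-c)^T|}\le\frac{r}{(1-\epsilon)(r^2-t^2)}\int_{\mathcal M\cap\partial B_r}|(x-c)^T|\le\frac{2dr\,V(r)}{(1-\epsilon)(r^2-t^2)} .$$

Now $\epsilon^2-t^2\ge2ah\ge\epsilon^2(1-\epsilon)$. Integrating,

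$$\frac{V(\epsilon-\epsilon/L)}{V(\epsilon)}\ge\Big(1-\frac2{L(1-\epsilon)}\Big)^{d/(1-\epsilon)}\ge1-\lambda .\qquad\square$$

PROOF OF PROPOSITION 3.2: By Lemma 5.1 and the union bound, it suffices to find an $\epsilon/L$-net of $\Gamma$ with at most $\beta_2$ points.

Take a maximal set $P\subset\mathcal M$ that is $\epsilon$-separated in $d_{\mathcal M}$. By Lemma 6.1(d), $|P|\le vol(\mathcal M)/vol(B^d_{\epsilon/4})$. For $c\in\Gamma$, (F3) places $\mathcal M\cap\partial B_\epsilon(c)$ in the geodesic ball of radius $5\epsilon$ about some point of $P$. By (F2), that ball has an $\epsilon/4L$-net with at most $(CL)^d$ points.

We now use Maurey's sampling argument [13]. The point $c$ is the mean of a random point of $\mathcal M\cap\partial B_\epsilon(c)$. The average of $m=\lceil16L^2\rceil$ independent copies has variance $\epsilon^2/m$, so some such average is within $\epsilon/4L$ of $c$. Thus $\Gamma$ is covered by $|P|(CL)^{dm}$ closed balls of radius $\epsilon/2L$. Choose a point of $\Gamma$ in each ball that meets $\Gamma$. □

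### 5.2 The Lower Bound

Note that $\alpha<1$, since $\mathcal M$ has diameter at least $2$ by Lemma 6.1. Let $\chi$ denote the Euler characteristic.

**Proposition 5.1** *Let $\alpha<\alpha'<1$. There is an $n_0$ such that $\mathbb P(\chi(U)\ne b)\ge(1-\alpha')^n$ for all $n\ge n_0$ and all integers $b$.*

Taking $b=\chi(\mathcal M)$ and $\alpha'\to\alpha$ here, and $\lambda\to0$ in Proposition 3.2, completes Theorem 3.1.

Let $R(\sigma)$ be the radius of the smallest closed ball containing the tuple $\sigma$. By the nerve lemma, $\chi(U)$ is the Euler characteristic of the complex of subsets of $\bar x$ with $R<\epsilon$. We will arrange for exactly one simplex to cross this threshold. The following lemma controls the others.

**Lemma 5.2** *For fixed $\mathcal M,\epsilon,j$, we have $\mu^j\{|R-\epsilon|\le s\}=O(s)$.*

PROOF: Recall that $R^2$ is the largest variance of a probability measure on the tuple. A maximizing measure has its mean at the center of the smallest ball, and is carried by the boundary of that ball.

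Take a tuple with $R=\epsilon$. Its center $c$ is balanced. Move each point $x$ with velocity $(x-c)^T$. At a nearby tuple, with center $c'$ and maximizing weights $p_i$, the variance for those weights has derivative $2\sum p_i(x_i-c')\cdot(x_i-c)^T$. By Lemma 5.1 this is bounded below by a positive constant on a neighborhood. So $R$ increases there at a definite rate along the flow. Fubini's theorem in a flow box and compactness finish the proof. □

PROOF OF PROPOSITION 5.1: Constants here are independent of $n$ and $b$. Choose $c\in\Gamma$ and $\eta>0$ with $\alpha''=\mu(B_{\epsilon+\eta}(c))<\alpha'$. This is possible because $\mu(\partial B_\epsilon(c))=0$ by Lemma 5.1.

Choose a minimal set $y_0,\dots,y_k\in\mathcal M\cap\partial B_\epsilon(c)$ having $c=\sum p_iy_i$ as a convex combination. It is affinely independent, all $p_i>0$, and its proper subsets have $R<\epsilon$. Near this tuple $R$ is the circumradius, so it is smooth. Its gradient in $y_i$ is $p_i(y_i-c)^T/\epsilon\ne0$. Hence $t=R-\epsilon$ can replace one local coordinate of $y_0$. Let $O\subset\mathcal M^{k+1}$ be a small box in these coordinates, symmetric in $t$.

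We have $\max_i|y_i-z|^2\ge\epsilon^2+|z-c|^2$ for all $z$. So, if $O$ is small, adding a point outside $B_{\epsilon+\eta}(c)$ to any $\sigma\in O$ makes $R>\epsilon$.

Let $\sigma$ consist of the first $k+1$ sample points. Condition the others to lie outside $B_{\epsilon+\eta}(c)$, which has probability at least $(1-\alpha'')^n$. For small $s$, the event $E=\{\sigma\in O,\ 0<|t|\le s\}$ has probability at least $s/C$. On $E$, the reflection $t\mapsto-t$ moves one point by at most $C_1s$ and distorts the measure by a bounded factor.

Call a sample bad if some subset $\rho\not\supset\sigma$ of at most $N+1$ points has $|R(\rho)-\epsilon|\le C_1s$. For a given $\rho$, integrate first over a point of $\sigma\setminus\rho$. The event $E$ confines this point to a set of measure $O(s)$. Then apply Lemma 5.2 to $\rho$. This shows that the bad part of $E$ has conditional probability $O(n^{N+1}s^2)$. If $s$ is a small multiple of $n^{-N-1}$, at least half of $E$ is not bad.

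On this half, the reflection adds or removes the simplex $\sigma$. Simplices strictly containing $\sigma$ are absent both before and after. All remaining simplices are unchanged, by Helly's theorem. So $\chi$ changes by $\pm1$, and one of the two samples has $\chi\neq b$. Therefore

$$\mathbb P(\chi(U)\ne b)\ge C^{-1}n^{-N-1}(1-\alpha'')^n,$$

which exceeds $(1-\alpha')^n$ for large $n$. □

### 5.3 Proof of Theorem 3.2

The upper bound follows from Theorem 3.1, since $\alpha\ge v_d/V$ and $\lambda$ is arbitrary. For the lower bound we use many copies of one manifold, as [5] does with spheres.

Given $\lambda\in(0,1)$, choose $\mathcal M_0$ and $\alpha'\in(\alpha(\mathcal M_0),1)$ with $\alpha'\,vol(\mathcal M_0)<v_d+\lambda$. Let $\mathcal M$ consist of $k=\lfloor V/vol(\mathcal M_0)\rfloor$ widely separated copies of $\mathcal M_0$. Draw a Poisson number of points with mean $km$, where $m=\log(k/32\delta)/\alpha'$. Then $\chi(U)=\sum\chi_j$ with independent terms. By Proposition 5.1, for large $k$ and every $b$,

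$$\mathbb P(\chi_j\ne b)\ge\sum_{n\ge n_0}e^{-m}\frac{m^n(1-\alpha')^n}{n!}\ge\tfrac12e^{-\alpha'm}=\frac{16\delta}k .$$

Let $\chi_j'$ be independent copies. With probability at least $1-e^{-16\delta}\ge8\delta$, some difference $\chi_j-\chi'_j$ is nonzero. Given their absolute values, the differences have independent fair signs. So their sum is nonzero with probability at least $4\delta$. It follows that $\mathbb P(\chi(U)\ne\chi(\mathcal M))\ge2\delta$.

If $n^*\le(1-\lambda)km$, the Poisson tail bound makes the same probability at most $\delta+e^{-\lambda^2km/2}$. This is less than $2\delta$ for large $k$, uniformly in $\delta$. Hence $n^*>(1-\lambda)km$. Now let $\lambda\to0$. □

## 6 Curvature and the Volume of Balanced Balls

We measure volume along curves that lie over straight lines of a tangent space.

**Lemma 6.1** *Let $x\in\mathcal M$, and let $\omega\in T_x$ and $\nu\in T_x^\perp$ be unit vectors. There is a unit speed curve in $\mathcal M$ starting at $x$, called a ray, of the form*

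$$y(s)=x+\rho(s)\omega+\varphi(s),\qquad\varphi(s)\in T_x^\perp,\quad0\le s<\pi/2 .$$

*Put $\ell=1-\cos s$ and $D(s)=\ell+\varphi\cdot\nu$. Then:*

*(a) $\rho\ge\sin s$, $|\varphi|\le\ell$, and $D$ is nonnegative and nondecreasing.*

*(b) For $b\ge0$, $\ |y-x-b\nu|^2\le b^2+2(1+b)\ell-2(1+b-\sec s)D$.*

*(c) For $s\le1$, $\ |\varphi+\ell\nu|^2\le D$ and $(\rho-\sin s)^2\le3D$.*

*(d) The rays with $\omega$ in a $j$-dimensional subspace sweep out a graph over part of that subspace, with volume element at least $\sin^{j-1}s\,ds\,d\omega$.*

Thus $D$ measures the departure of the ray from the unit circle that bends away from $\nu$.

PROOF: By (F3), the projection of $\mathcal M$ to $x+T_x$ is a local diffeomorphism at geodesic distance less than $\pi/2$ from $x$. So the half line in direction $\omega$ lifts up to length $\pi/2$, and $y'(s)$ makes an angle $\vartheta(s)\le s$ with $\omega$. Hence $\rho'\ge\cos s$ and $|\varphi'|\le\sin s$, which gives (a). The Jacobian of the graph is at least $ds/d\rho$, which gives (d).

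For (b), fix $s$ and put $b_0=\sec s-1$ and $f=\int_0^s|\varphi'|$. For $0\le\beta\le\pi/2$,

$$\rho\cos\beta+(f+b_0)\sin\beta=\int_0^s\cos(\beta-\vartheta(r))\,dr+b_0\sin\beta\le\int_0^s\cos\big((\beta-r)_+\big)dr+b_0\sin\beta .$$

For $\beta\le s$ the right side is $(1+b_0)\sin\beta+s-\beta$, which increases with $\beta$. For $\beta\ge s$ it is $\sin s\cos\beta+(\ell+b_0)\sin\beta$. Maximizing over $\beta$,

$$|y-x-b_0\nu|^2\le\rho^2+(f+b_0)^2\le\sin^2s+(\ell+b_0)^2=b_0^2+2(1+b_0)\ell .$$

The function $|y-x-b\nu|^2-b^2-2(1+b)\ell$ is affine in $b$ with slope $-2D$. This proves (b).

For (c), part (a) gives $|\varphi+\ell\nu|^2\le2\ell D$. Part (b) with $b=0$ gives $\rho^2\le2\ell+2b_0D-(\ell-D)^2\le\sin^2s+3D$. Now use $\rho\ge\sin s$. □

PROOF OF PROPOSITION 3.3: Put $\ell_0=1-\cos\psi=ah/(1+h)$. Then

$$h^2+2(1+h)\ell_0=\epsilon^2,\qquad\sec\psi<1+h,\qquad\psi^2\le4\tan^2\tfrac\psi2\le2ah<\epsilon^2. \tag{1}$$

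Write a balanced point as $c=p+t\nu$ with $p=\pi(c)$ and $0\le t\le h$. For $s<\psi$, a ray from $p$ lies in $B_\epsilon(p+h\nu)$ by Lemma 6.1(b). It lies in $B_\epsilon(p)$ because $s<\epsilon$. By convexity in $t$ it lies in $B_\epsilon(c)$. Lemma 6.1(d) now gives $v_d\ge S_d$.

The torus consists of the points $((1+\ell)\cos\theta,(1+\ell)\sin\theta,\omega\sin s)$ with $0\le s\le\pi$ and $\omega\in S^{d-2}$. Its reach is $1$, and its volume element is $(1+\ell)\sin^{d-2}s\,ds\,d\omega\,d\theta$. The point $c=(a,0,0)$ is the midpoint of $(a,\pm\epsilon,0)$, so it is balanced. A point of the torus lies in $B_\epsilon(c)$ exactly when

$$\ell<\ell_*(\theta):=\frac{a(\cos\theta-a)}{2-a\cos\theta}.$$

Integrating first in $\theta$ shows that this region has volume $W_d$. Integrating first in $s$ gives

$$W_d=\sigma_{d-2}\int_{-\theta_0}^{\theta_0}F(\ell_*(\theta))\,d\theta,\qquad F(\ell)=\int_0^\ell(1+x)(2x-x^2)^{(d-3)/2}dx. \tag{2}$$

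Let $\theta_W(s)\le\theta_0$ be the arccosine in the definition of $W_d$. In similar coordinates, $S_d=2\sigma_{d-2}\int_0^\psi(1-\ell)\sin^{d-2}s\;\theta_S(s)\,ds$ with $\cos\theta_S=\cos\psi/\cos s$. We have

$$1-\cos\theta_W=\frac{(1+h)(\ell_0-\ell)}{a(1+\ell)},\qquad1-\cos\theta_S=\frac{\ell_0-\ell}{1-\ell},$$

and therefore

$$\frac{(1+\ell)\sin(\theta_W/2)}{(1-\ell)\sin(\theta_S/2)}=\sqrt{\frac{(1+h)(1+\ell)}{a(1-\ell)}}\le\kappa .$$

Thus $W_d/S_d\le\kappa\,\theta_0/(2\sin\frac{\theta_0}2)\le1.12\,\kappa$. The quantity $\kappa^2=(2-a^2)(2-a)/(2a-2a^2+a^3)$ increases with $\epsilon$, and at $\epsilon=\frac12$ the middle bound is $1.28\ldots$. As $d\to\infty$ both integrals concentrate at $s=\psi$, where the ratio of the integrands tends to $\kappa$. □

## 7 The Worst Case in High Dimension

We prove Proposition 3.4 by contradiction. Suppose there is a sequence of manifolds and balanced points, with $d\to\infty$ and $\epsilon$ converging in $(0,1)$, such that

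$$vol(\Omega)<W_d,\qquad\Omega=\mathcal M\cap B_\epsilon(c). \tag{3}$$

The constants $C$ and $O(\cdot)$ are independent of $d$, $N$ and $\mathcal M$, and $o(\cdot)$ refers to $d\to\infty$.

We will slice $\Omega$ orthogonally to geodesics and compare the slices with those of the torus. A first comparison shows that $c$ is nearly the midpoint of two points. A finer one then contradicts (3).

### 7.1 The Setting

Put the origin at $\pi(c)$ and write $c=t\nu$ with $\nu$ a unit normal. Let $\Delta=h-t\ge0$ and $A=1-t=a+\Delta$. By (F1), the function

$$G(y)=|y-\nu|^2-1$$

is nonnegative on $\mathcal M$. Write $c=\mathbb Ex$, where $x$ takes finitely many values in $\mathcal M\cap\partial B_\epsilon(c)$. Let $w$ be the component of $x$ in $T_0$, so that $\mathbb Ew=0$. Using (1), fix $\psi_1$ with $\psi<\psi_1<\epsilon$ and $\sec\psi_1<1+h$, with margins independent of $d$.

**Lemma 7.1** *We have $\Delta=O(1/d)$, $\ \mathbb EG(x)=O(\Delta)$, $\ \mathbb E|x-c-w|^2=O(\Delta)$ and $d_{\mathcal M}(0,x)\le\theta_0$. For $y\in\mathcal M$ with $|y|\le2$, the tangential part at $y$ satisfies*

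$$|(y-\nu)^T|^2\le5G(y). \tag{4}$$

PROOF: For $\psi\le s\le\psi_1$, a ray from $0$ satisfies $|y-h\nu|^2\le\epsilon^2+4(s-\psi)$ and $|y|\le\psi_1$. By convexity in $t$, it stays in $\Omega$ up to $s=\psi+\Delta/C$. So $vol(\Omega)\ge e^{d\Delta/C}S_d$. With (3) and Proposition 3.3, this gives $\Delta=O(1/d)$.

Next, $\mathbb EG(x)=A^2-a^2=O(\Delta)$. The identity $\epsilon^2=(1-t)|x|^2+tG(x)+t^2$ gives $|x|^2\le2h$. Hence $d_{\mathcal M}(0,x)\le\theta_0$ by (F3), and $|x-w|\le h$ by (F1). Since $x-w$ has mean $c$, its variance is at most $h^2-t^2=O(\Delta)$.

For (4), let $q=|(y-\nu)^T|\le3$ and follow the geodesic from $y$ in the direction of steepest descent of $G$. For time at most $1$ we have $G''\le10$, so $0\le G(y)-2qs+5s^2$. Take $s=q/5$. □

### 7.2 Slices Along a Geodesic

Let $\gamma$ be the unit speed geodesic from $0$ in direction $u$, for $0\le\theta\le\frac12(\theta_0+\frac\pi2)$. We compare it with the circle $\gamma_u(\theta)=(1-\cos\theta)\nu+u\sin\theta$. Put

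$$g=G\circ\gamma,\qquad Q=g''+g,\qquad I(\theta)=\int_0^\theta Q,\qquad r(\theta)=\theta I(\theta).$$

Negative $\theta$ are treated by replacing $u$ with $-u$.

**Lemma 7.2** *We have $Q\ge0$, $g$ is nondecreasing, and*

$$|\gamma-\gamma_u|^2\le g\le r,\quad|\gamma'-\gamma_u'|^2\le r,\quad I=O(\sqrt g),\quad\int_0^\theta I=\int_0^\theta(\theta-s)Q(s)\,ds=O(g(\theta)). \tag{5}$$

*Suppose $g(\theta)=o(1)$. Write $c-\gamma=-k\gamma'+e+b\nu_\theta$, where $e$ is tangent and orthogonal to $\gamma'$, $\nu_\theta$ is a unit normal, and $b\ge0$. Then*

$$|\gamma-c|^2=1+A^2-2A\cos\theta+O(r),\qquad b=1-A\cos\theta+O(r),$$

$$|e|^2=O(r),\qquad|\nu_\theta-(\nu-\gamma)|^2=O(r),\qquad1-\gamma''\cdot\nu_\theta=O(Q+r).$$

PROOF: Put $\eta=\gamma''+\gamma-\nu$ and $\xi=\gamma-\gamma_u$. From $g''=2+2\gamma''\cdot(\gamma-\nu)$ we get

$$Q=|\eta|^2+1-|\gamma''|^2 .$$

So $|\eta|^2\le Q\le C$. Both $g$ and $\xi$ vanish at $0$ with their derivatives, and $\xi''+\xi=\eta$. Hence

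$$g=\int_0^\theta\sin(\theta-s)Q(s)\,ds,\qquad\xi=\int_0^\theta\sin(\theta-s)\eta(s)\,ds .$$

In particular $I/C\le g'\le I$. Now (5) follows from (4) and the Cauchy–Schwarz inequality.

We need a better bound on the $\nu$ component of $\xi$. We have $\eta\cdot(\nu-\gamma)=-(Q+g)/2$, $\ \eta\cdot\gamma'=g'/2$, and

$$\nu=\cos\theta\,(\nu-\gamma+\xi)+\sin\theta\,(\gamma'-\xi'). \tag{6}$$

So $\eta\cdot\nu=O(Q+I)$, which gives $\xi'\cdot\nu=O(I)$ and $\xi\cdot\nu=O(r)$.

The identity $|\gamma-c|^2=g+2A\gamma\cdot\nu+t^2$ now gives the first expansion. Its derivative gives $k=A\sin\theta+O(I)$, so $k^2=A^2\sin^2\theta+O(r)$. By (6),

$$c-\gamma=(1-A\cos\theta)(\nu-\gamma)-A\sin\theta\,\gamma'+O(\sqrt r).$$

With (4) and $1-A\cos\theta\ge h/2$, this gives the bounds on $e$ and $\nu_\theta$. The formula for $b$ follows from $b^2=|\gamma-c|^2-k^2-|e|^2$. Finally,

$$2(1-\gamma''\cdot\nu_\theta)=|\gamma''-\nu_\theta|^2+1-|\gamma''|^2=O(Q+r).\qquad\square$$

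The *slice* at $\theta$ consists of the rays $y(s)$, $s\le\psi_1$, from $\gamma(\theta)$ in the directions $\omega\perp\gamma'(\theta)$. We define their $D$ using $\nu_\theta$. Put $J=1-\gamma''\cdot\varphi$ and $e_\omega=e\cdot\omega/(1+b)$.

**Lemma 7.3** *Suppose $g=o(1)$ on an interval contained in $[-\theta_0,\theta_0]$. There $J\ge\frac12$ and $J=1+\ell+O(D+Q+r)$. The point $y(s)$ lies in $\Omega$ whenever*

$$\ell-e_\omega\sin s<\Lambda(\theta)+D(s)/C,\qquad\Lambda:=(1+\Delta)\ell_*-C(\Delta^2+r). \tag{7}$$

*For every Borel set $\Omega'\subset\mathcal M$, integrating over this interval,*

$$vol(\Omega')\ge\iiint\mathbf 1_{\Omega'}(y)\,J\sin^{d-2}s\;ds\,d\omega\,d\theta. \tag{8}$$

PROOF: We have $J\ge1-\ell\ge\frac12$. Write $\varphi=-\ell\nu_\theta+\zeta$, so that $\zeta\cdot\nu_\theta=D$ and $|\zeta|^2\le D$. Then $J=1+\ell\gamma''\cdot\nu_\theta-D-(\gamma''-\nu_\theta)\cdot\zeta$, and Lemma 7.2 gives the estimate for $J$.

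By Lemma 6.1(b),

$$|y-c|^2\le|\gamma-c|^2+2(1+b)\ell-2\rho\,e\cdot\omega-2(1+b-\sec s)D .$$

Here $1+b-\sec s\ge1/C$. Replacing $\rho$ by $\sin s$ costs $O(\sqrt{Dr})$, which is absorbed by half of the last term and $O(r)$. Also

$$\frac{\epsilon^2-|\gamma-c|^2}{2(1+b)}=\frac{2A(\cos\theta-a)-\Delta^2}{2(2-A\cos\theta)}+O(r)\ge(1+\Delta)\ell_*-O(\Delta^2+r).$$

This proves (7).

For (8), suppose that $y-\gamma(\theta)$ is orthogonal to $\gamma'(\theta)$ and shorter than $1$. Since $|\gamma''|\le1$, for $0<q\le\pi/2$ we have

$$\pm(\gamma(\theta\pm q)-y)\cdot\gamma'(\theta\pm q)\ge(1-|y-\gamma(\theta)|)\sin q>0 .$$

Two such parameters $\theta$ would give opposite signs at their midpoint. So $\theta$ is a function of $y$. By implicit differentiation, its Euclidean gradient has length $1/J$. The coarea formula and Lemma 6.1(d) give (8). □

### 7.3 Reduction to Two Points

**Lemma 7.4** *The number $\varrho=\epsilon-\max_{|u|=1}\mathbb E|w\cdot u|$ tends to $0$.*

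The last step of the proof is a Gaussian form of the Voronoi cell argument by which Linhart [14] showed that segments minimize mean width for a given circumradius.

PROOF: Suppose $\varrho\ge\varrho_0>0$ along a subsequence. Fix a large integer $m$. Error terms in this proof may depend on $m$ and $\varrho_0$.

*Choice of geodesics.* Consider a value $x$ with $G(x)=o(1)$. By (5) and $|x-c|=\epsilon$, a shortest geodesic from $0$ to $x$ has length $\theta_0+o(1)$, and its direction $u$ satisfies $w=\epsilon u+o(1)$. Markov's inequality, applied to $m$ independent copies of $x$, gives values with $G=O(1/d)$ whose directions $u_1,\dots,u_m$ have mean of length at most $\sqrt{3/m}+o(1)$.

We add three more directions. Discard the values with $G>K\,\mathbb EG$, which have probability at most $1/K$. Among the rest choose any $x'$, then $x''$ with $|w''\cdot u'|\le\epsilon-\varrho_0/2$, and then $x'''$ with $w'''\cdot(u'+u'')\le4/K$. For large $K$ these exist, by the definition of $\varrho$ and by $\mathbb Ew=0$. Their directions are pairwise separated by an amount independent of $d$ and $m$.

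Along a subsequence, the Gram matrix of all the chosen directions converges to that of some unit vectors $v_j$. Keep one index for each distinct $v_j$. The sets

$$\Omega_i=\{y\in\Omega:y\cdot u_i>y\cdot u_j\text{ for all }j\ne i\}$$

are disjoint. We apply (8) to $\Omega_i$ along the $i$th geodesic.

*The limit of the slices.* Put $z=\theta\sqrt d\,(1+\ell_0)/\sin\psi$. Since

$$\ell_*=\ell_0-\frac{a(1+\ell_0)}{2(1+h)}\theta^2+O(\theta^4),$$

formula (2) and dominated convergence give

$$\frac{F(\ell_*+o(1/d))}{F(\ell_0)}\to e^{-z^2/2\kappa^2},\qquad W_d\sim\sigma_{d-2}F(\ell_0)\frac{\sin\psi}{(1+\ell_0)\sqrt d}\,\sqrt{2\pi}\,\kappa. \tag{9}$$

Restrict $z$ to a bounded interval $[0,z_1]$. There (5) gives $I=O(1/d)$ and $r=O(d^{-3/2})$. So $Q\to0$ and $d\,e_\omega\to0$ in probability, for uniformly chosen $(z,\omega)$.

Also $D(\psi)\to0$ in probability. Indeed, by (7), a ray with $D(\psi)$ above a positive constant stays in $\Omega$ for a fixed distance beyond $\psi$. It then contributes exponentially more than $F(\ell_0)$ to (8), so (3) makes such rays rare.

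Thus, outside a set of $(z,\omega)$ of vanishing probability, the part of the ray with $s\ge\psi-d^{-1/2}$ and $\ell\le\ell_*-o(1/d)$ lies in $\Omega$. It contributes $(e^{-z^2/2\kappa^2}+o(1))F(\ell_0)$.

On this part write $y=\gamma+\rho\omega-\ell\nu_\theta+\zeta$, with $\zeta$ normal and $|\zeta|=o(1)$. By (F3), $\zeta\cdot u_j=o(\theta)$. By Lemma 7.2, $\nu_\theta\cdot u_j=-\theta\,u_i\cdot u_j+o(d^{-1/2})$. Hence, in probability,

$$\frac{\sqrt d}{\sin\psi}\,y\cdot u_j=z\,u_i\cdot u_j+\sqrt d\,\omega\cdot u_j+o(1).$$

Let $X$ be a standard Gaussian vector in the span of the $v_j$, and let $X_i$ be its projection to $v_i^\perp$. The vector $(\sqrt d\,\omega\cdot u_j)_j$ converges in law to $(X_i\cdot v_j)_j$. Put

$$q(z)=\sum_i\mathbb P\big(X_i\cdot v_j<z(1-v_i\cdot v_j)\text{ for all }j\ne i\big).$$

The variable $Z=\max_jX\cdot v_j$ has density $q$ with respect to the standard normal law. Now (3), (8), (9) and Fatou's lemma give, after letting $z_1\to\infty$,

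$$\kappa\ge\frac1{\sqrt{2\pi}}\int_0^\infty e^{-z^2/2\kappa^2}q(z)\,dz=\mathbb E[f(Z);Z>0],\qquad f(z)=e^{(1-\kappa^{-2})z^2/2}. \tag{10}$$

*The contradiction.* Let $H$ be the standard normal tail function. Since $q$ is nondecreasing, $\mathbb P(Z>z)\ge2\,\mathbb P(Z>0)H(z)$ for $z\ge0$. By inclusion–exclusion, the three separated directions give $\mathbb P(Z>z)\ge\frac52H(z)$ for $z\ge z_0$, with $z_0$ independent of $m$. As $1+2\int_0^\infty f'H=\kappa$, we obtain

$$\mathbb E[f(Z);Z>0]\ge\kappa\,\mathbb P(Z>0)+\tfrac12\int_{z_0}^\infty f'H .$$

On the event $\{Z\le0\}$, the mean of $|X\cdot v_j|$ over the original $m$ directions equals $|X\cdot\bar v|$, where $|\bar v|\le\sqrt{3/m}$. For any event $E$ we have $\mathbb E[|X\cdot v_j|;E]\ge\mathbb P(E)^2/2$, because $\mathbb P(|X\cdot v_j|\le s)\le s$. Hence $\mathbb P(Z\le0)^2\le2\sqrt{3/m}$. For large $m$ this contradicts (10). □

### 7.4 The Exact Comparison

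Let $u\in T_0$ attain the maximum in Lemma 7.4, and let $\gamma(\theta)=\exp_0(\theta u)$.

**Lemma 7.5** *There is a $\theta_1\le\theta_0$ with $\theta_0-\theta_1=O(\varrho+\Delta)$ and $g(\pm\theta_1)=O(\Delta)$.*

PROOF: Split the values of $x$ into the classes $w\cdot u\ge0$ and $w\cdot u<0$, denoted $+$ and $-$. Maximality of $u$ and $\mathbb Ew=0$ give $\mathbb E[w;\pm]=\pm\frac12(\epsilon-\varrho)u$. Since $|w|\le\epsilon$, each class has probability $\frac12+O(\varrho)$. By Lemma 7.1, the conditional means of $x$ are

$$z_\pm=c\pm r_\pm u+O(\sqrt\Delta),\qquad\epsilon-O(\varrho)\le r_\pm\le\epsilon .$$

Fix one class, with mean $z$ and variance $V\le\epsilon^2$. Write $z-\nu=Rq$ with $|q|=1$. Then $R^2=1-V+\mathbb E[G\mid\pm]$, so $R\ge a$. By (F4), $|\pi(z)-z|\le1-R+O(\Delta)$. Thus $Y=\pi(z)-\nu$ satisfies $1\le|Y|\le1+O(\Delta)$, that is, $G(\pi(z))=O(\Delta)$. The identity

$$|Y-Rq|^2=R|Y-q|^2+(1-R)(|Y|^2-R)$$

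then gives $|Y-q|^2=O(\Delta)$. Therefore $\pi(z_\pm)=\gamma_{\pm u}(\theta_\pm)+O(\sqrt\Delta)$, where $\tan\theta_\pm=r_\pm/A$.

Apply (5) to a shortest geodesic from $0$ to $\pi(z_\pm)$. It shows that $\pi(z_\pm)=\exp_0(\pm\theta_\pm u+O(\sqrt\Delta))$. The map $\exp_0$ is Lipschitz by (F2), and $\sqrt G$ is Lipschitz by (4). So $g(\pm\theta_\pm)=O(\Delta)$. Take $\theta_1=\min\theta_\pm$. □

PROOF OF PROPOSITION 3.4: We use the slices with $|\theta|\le\theta_2:=2\theta_1-\theta_0$.

*One slice.* Suppose $\Lambda(\theta)>0$. Let $s_\omega\le\psi+o(1)$ be the positive solution of $\ell-e_\omega\sin s=\Lambda$, and put $D_\omega=D(s_\omega)$. By (7), the ray stays in $\Omega$ up to $s_\omega+D_\omega/C$.

The part beyond $s_\omega$ contributes at least $D_\omega\sin^{d-2}(s_\omega)/C$ to (8). The term $O(D)$ in $J$ costs at most $CD_\omega\sin^{d-2}(s_\omega)/d$ before $s_\omega$. For large $d$ the first amount is at least twice the second.

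Solving for $s_\omega$ gives

$$\tfrac12(s_\omega+s_{-\omega})=\arccos\frac{1-\Lambda}{\sqrt{1+e_\omega^2}}\ge\arccos(1-\Lambda),$$

and $F(1-\cos s)$ is convex in $s$. So the slice contributes at least

$$\sigma_{d-2}\big(1-C(Q+r)\big)F(\Lambda)+P(\theta),\qquad P(\theta)=\frac1C\int D_\omega\sin^{d-2}s_\omega\,d\omega .$$

When $\Lambda\le0$, the same bound holds with $F(\Lambda)=P=0$.

*Summing the slices.* Put $K(\theta)=F'(\ell_*(\theta))$. Since $\Delta=O(1/d)$, we have $F(\Lambda)\le CK\ell_*/d$. By convexity of $F$,

$$\big(1-C(Q+r)\big)F(\Lambda)\ge F(\ell_*)+K\big(\Delta\ell_*-C\Delta^2-Cr-CQ\ell_*/d\big).$$

We have $K(\theta)\le K(0)e^{-d\theta^2/C}$, and $K(\theta)\ge K(0)/C$ for $|\theta|\le d^{-1/2}$. So the gain $\int K\Delta\ell_*$ is at least $\Delta K(0)/(C\sqrt d)$.

Each of the three losses integrates to $O(\Delta K(0)/d)$. For the first, use $\Delta=O(1/d)$. For the second, (5) and Lemma 7.5 give $r=O(|\theta|\Delta)$ on $|\theta|\le\theta_0/2$, and $\int r=O(\Delta)$. For the third, use $\ell_*\le C(\theta_1-|\theta|)$ on $|\theta|\le\theta_2$ and the last bound in (5).

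The range $|\theta|>\theta_2$ contributes at most $\sigma_{d-2}(C(\varrho+\Delta))^{d/2}$ to (2). Since $K(0)\ge C^{-d}$, we conclude that

$$vol(\Omega)-W_d\ge\sigma_{d-2}\Big[C^{-d}\Delta-\big(C(\varrho+\Delta)\big)^{d/2}\Big]+\int P\,d\theta. \tag{11}$$

*The case $\varrho^2\le\Delta$.* As $\Delta\to0$, the bracket is nonnegative for large $d$. This contradicts (3).

*The case $\varrho^2>\Delta$.* We show that some value of $x$ away from $\gamma$ makes $P$ large enough. Let $\tilde w=w-(w\cdot u)u$. Lemma 7.1 gives

$$\mathbb E|\tilde w|^2\ge\epsilon^2-O(\Delta)-\epsilon(\epsilon-\varrho)\ge\epsilon\varrho/2,\qquad\mathbb EG(x)=O(\varrho^2).$$

So some value satisfies $|\tilde w|^2\ge\epsilon\varrho/4+\varrho^{-1/2}G(x)$.

Let $u'$ be the direction of a shortest geodesic to this value. Let $y_0$ be its point at a small fixed time $\vartheta$, chosen below. Put $q_\theta=\gamma_u(\theta)-\nu$, and write

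$$q:=\gamma_{u'}(\vartheta)-\nu=q_{\theta_3}\cos\beta+\omega_0\sin\beta,$$

where $\omega_0\in T_0$ is a unit vector orthogonal to $u$, $0<\beta\le\vartheta$ and $|\theta_3|\le\vartheta$. By (5), $\beta$ is comparable to $|\tilde w|$. Hence $\varrho=O(\beta^2)$, both $\Delta$ and $G(y_0)$ are $o(\beta^2)$, and $y_0-\nu=q+o(\beta)$. By (F1) and (4) at $y_0$, every $y$ in the closure of $\Omega$ satisfies

$$|Y|^2-4Y\cdot q+3=|Y-q|^2-2(Y-q)\cdot q\ge-o(\beta),\qquad Y=y-\nu. \tag{12}$$

Take $|\theta-\theta_3|\le\beta$ and a direction $\omega$ of the slice with $\omega\cdot\omega_0\ge\frac12$. For small $\vartheta$, (F3) shows that these directions have measure at least $C^{-d}\sigma_{d-2}$. Here $r=O(\Delta)=o(\beta^2)$. So by (4) and (5), the component of $\omega$ in the plane of $u$ and $\nu$ is $o(\beta)$. At $s=s_\omega$, Lemmas 6.1(c) and 7.2 give

$$Y=(1+\ell)q_\theta+\omega\sin s+O(\sqrt{D_\omega})+o(\beta).$$

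We have $(1+\ell)^2+\sin^2s=1+4\ell$ and $q_\theta\cdot q\ge1-\beta^2$. So (12) yields

$$2\sin s_\omega\sin\beta\le8\beta^2+C\sqrt{D_\omega}+o(\beta).$$

Choose $\vartheta$ so small that $s_\omega\ge\psi/2$ and $8\beta^2\le\sin(\psi/2)\sin\beta$. Then $D_\omega\ge\beta^2/C$, and therefore

$$\int P\,d\theta\ge\sigma_{d-2}C^{-d}\beta^3\ge\sigma_{d-2}C^{-d}\varrho^{3/2}.$$

Since $\varrho\to0$, this exceeds the negative term in (11) for large $d$. Again (3) is contradicted. □

**Remark 1** The angle $\psi$ is largest at $\epsilon^*=\sqrt{4\sqrt2-5}\approx0.81$, where $\sin\psi\approx0.56$ and $\kappa=\sqrt{2+\sqrt2}$. Since $W_d\le2\pi\sigma_{d-2}\sin^{d-2}\psi$, radii away from $\epsilon^*$ are exponentially worse. So in high dimension the best radius lies outside the range of [1], and $\sup_\epsilon v_d(\epsilon)\sim\sqrt{2+\sqrt2}\,S_d(\epsilon^*)$. A ball of radius $2-\sqrt2$ centered on the unit sphere cuts out volume exactly $S_d(\epsilon^*)$. Thus the cap bound corresponds to the density condition of [2], and Proposition 3.4 goes beyond it.

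**Remark 2** For particular manifolds the gain is much larger. On the unit sphere, the balanced balls cut out caps whose boundary has radius $\epsilon$. So $1/\alpha=\epsilon^{-d+o(d)}$, whereas making the sample $(2-\sqrt2)$-dense takes at least about $1.78^d$ points.

**Remark 3** The 2004 preprint of [1] prints $\cos^d(\arcsin\frac\epsilon2)\,vol(B^d_\epsilon)$ in the denominator of $\beta_1$, although its proof uses balls of radius $\epsilon/4$. The printed form fails in high dimension. This follows from Theorem 3.2, since $W_d=O(vol(B^d_{\sin\psi}))$ and $\sin^2\psi<\epsilon^2(1-\epsilon^2/4)$.

**Remark 4** The proof gives no value for $d_0$. Whether $v_d=W_d$ for every $d\ge2$ is left open. In the range $\epsilon\le\frac12$ of [1], Proposition 3.3 determines $v_d$ within a factor $1.3$ in all these dimensions.
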